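# Specifying Finitely Generated Credal Sets With Two Annotated Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mauá and Cozman proved that every finitely generated credal set on a finite sample space is specified by an acyclic and positive probabilistic logic program with one vacuous annotated disjunction and a set of precise ones. We give a direct proof in which a single precise annotated disjunction serves all extreme points. The program is a lookup table, and its correctness reduces to the additivity of length. Applying one elementary lemma to both annotated disjunctions then shows that, when negation is allowed, interval-valued probabilistic facts suffice. As in the original work, the constructions require a list of generating distributions.

**Keywords:** probabilistic logic programming, credal sets, annotated disjunctions.

## 1. Introduction

Probabilistic logic programs combine independent random choices with logical rules [6, 11]. When the probabilities of the choices are only bounded by intervals [2], a program specifies a set of distributions. For example, here is a program for the mixtures of $(0.2, 0.3, 0.5)$ and $(0.5, 0.1, 0.4)$, two distributions over the colors red, green and blue:

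```
[0,1]::v(1); [0,1]::v(2).
0.2::c(1); 0.3::c(2); 0.1::c(3); 0.4::c(4).
red   :- v(1), c(1).     red   :- v(2), c(1).
green :- v(1), c(2).     red   :- v(2), c(2).
blue  :- v(1), c(3).     green :- v(2), c(3).
blue  :- v(1), c(4).     blue  :- v(2), c(4).
```

The first line picks a row of the following table with unknown probabilities, and the second picks a column with known probabilities. The rules read off the entry.

| | 0.2 | 0.3 | 0.1 | 0.4 |
|---|---|---|---|---|
| `v(1)` | red | green | blue | blue |
| `v(2)` | red | red | green | blue |

The main expressivity result of Mauá and Cozman [10, Theorem 2] states that any finitely generated credal set on a finite space can be specified by an acyclic and positive program with one vacuous annotated disjunction and a set of precise ones. Theirs is the only proof we know. It first writes a conditional probabilistic rule for each extreme point. As such rules lie outside the required fragment, it then rewrites each of them into a separate annotated disjunction and normal rules. Two further translations, one for precise and one for vacuous annotated disjunctions, lead to programs with probabilistic facts only [10, Theorem 3].

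We show that a table like the one above always suffices. The proof needs no conditional probabilistic rules and no rewriting step, and it involves two random choices however many extreme points there are. Its conclusion is also slightly stronger, as the set of precise annotated disjunctions shrinks to one. The original proof is already short, so the saving for that theorem alone is modest. It is larger for probabilistic facts, where the four steps just described become the table and one lemma.

The ingredients are known. Selecting an extreme point by a vacuous choice comes from [10], and goes back to the transparent variables of Cano, Cano and Moral [3]. Sampling several distributions from one subdivided interval is the classical inverse transform method, which also underlies the functional representation lemma [5, Appendix B]. Liell-Cock and Staton [8] describe credal sets in a functional language as images of a simplex, and remark that such models can be viewed as functions of a random and a nondeterministic argument. Our contribution is to use the shared interval to shorten the argument of [10]. We do not address the results of that paper on belief functions or on complexity.

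## 2. Background

We fix notation for credal sets and recall the semantics of [10].

### 2.1. Credal Sets

Let $\Omega=\{1,\dots,n\}$. A credal set $K$ on $\Omega$ is *finitely generated* if it is the convex hull of distributions $p_1,\dots,p_m$, that is,

$$K=\Big\{\sum_{i=1}^m q_i\,p_i \;:\; q \text{ is a probability vector}\Big\}.$$

### 2.2. Probabilistic Answer Set Programming

**Syntax** We take programs to be finite and ground, since a program with variables is interpreted through its grounding. A program contains ordinary rules, possibly with disjunctive heads, and *annotated rules*

$$[\ell_1,u_1]::A_1;\ \dots;\ [\ell_h,u_h]::A_h \ \text{ :- }\ B,$$

where the $A_j$ are atoms and $B$ is a list of literals. The *admissible weights* of the rule are the probability vectors $\alpha$ with $\ell_j\le\alpha_j\le u_j$ for all $j$. The intervals must be *reachable*: each endpoint is attained by some admissible vector.

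An annotated rule is *precise* if all its intervals are points, and *vacuous* if they are all $[0,1]$. It is an *annotated disjunction* if $B$ is empty. A *probabilistic fact* $[\ell,u]::s$ abbreviates $[\ell,u]::s;\,[1-u,1-\ell]::s'$, where $s'$ occurs nowhere else.

A program is *positive* if it does not use `not`, and *nondisjunctive* if each ordinary rule has a single head atom. It is *acyclic* if it is nondisjunctive and the graph with edges from body atoms to head atoms has no cycle.

**Semantics** A *composite choice* $\lambda$ selects one head atom in each annotated rule of a program $\theta$. Keeping only the selected atoms in those heads gives an ordinary program $\theta(\lambda)$, which is interpreted by its stable models [7]. We call $\theta$ *consistent* if every $\theta(\lambda)$ has a stable model.

Fixing admissible weights for each rule, and making the selections independent, gives a distribution over composite choices. Let $\mathcal M(\theta)$ be the set of these distributions. For a consistent program, the lower probability of an event $E$ is

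$$\underline{\Pr}(E)=\min_{\Pr\in\mathcal M(\theta)}\Pr\{\lambda:\text{all stable models of }\theta(\lambda)\text{ lie in }E\}.$$

If $\theta$ is acyclic, each $\theta(\lambda)$ has a unique stable model, found by evaluating the atoms in topological order [1]. We say that an acyclic program *specifies* $K$ if it has output atoms $w_1,\dots,w_n$ such that exactly one of them holds in each of these models, and

$$K=\{(\Pr(w_1),\dots,\Pr(w_n)):\Pr\in\mathcal M(\theta)\}.$$

This asks for equality of sets, which implies equality of lower and upper probabilities.

## 3. Specifying Finitely Generated Credal Sets

To obtain the table in the introduction, draw each distribution as a colored bar of length one. The first bar changes color at $0.2$ and $0.5$, and the second at $0.5$ and $0.6$. Cutting both bars at all three points gives the four columns. The same procedure works in general.

**Theorem 1** *Every finitely generated credal set on a finite sample space is specified by an acyclic and positive program whose only annotated rules are one vacuous annotated disjunction and one precise annotated disjunction.*

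**Proof** Let $p_1,\dots,p_m$ generate $K$. We may take $m\ge2$ by repeating a generator, so that the vacuous intervals below are reachable. For each $i$, split $[0,1)$ into consecutive half-open intervals $I_{i1},\dots,I_{in}$, possibly empty, of lengths $p_i(1),\dots,p_i(n)$. All the endpoints together cut $[0,1)$ into nonempty half-open cells $J_1,\dots,J_r$, and each $I_{ij}$ is a union of cells. With $|\cdot|$ denoting length, take the program

$$[0,1]::v_1;\ \dots;\ [0,1]::v_m. \tag{1}$$

$$|J_1|::c_1;\ \dots;\ |J_r|::c_r. \tag{2}$$

$$w_j \text{ :- } v_i,\ c_k. \qquad [\text{whenever } J_k\subseteq I_{ij}] \tag{3}$$

It is positive, and it is acyclic because no head atom of (3) occurs in a body. A composite choice is a pair $(i,k)$. Its stable model is $\{v_i,c_k,w_j\}$, for the unique $j$ with $J_k\subseteq I_{ij}$. Hence, if (1) receives weights $q$,

$$\Pr(w_j)=\sum_i q_i\sum_{k:\,J_k\subseteq I_{ij}}|J_k|=\sum_i q_i\,p_i(j). \tag{4}$$

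Every probability vector $q$ is admissible, so these distributions form exactly $K$. ■

Neither choice can be removed in general. Suppose $K$ is specified by an acyclic program whose annotated rules are all precise, except for one vacuous annotated disjunction. Conditioning on the head selected in that disjunction shows that $K$ is the convex hull of one distribution per head. So the disjunction needs at least as many heads as $K$ has extreme points. If there is no precise annotated rule, those distributions are all point masses.

As for size, there are $r\le m(n-1)+1$ cells. The program thus has at most $m^2n$ composite choices, against $mn^m$ for the final program in the proof of [10, Theorem 2]. It has $mr$ normal rules, which can exceed the $mn$ used there.

That excess is avoidable. Number the cells from left to right, and add the rules $g_k\text{ :- }c_k$, $\ g_k\text{ :- }g_{k+1}$, $\ e_k\text{ :- }c_k$ and $e_{k+1}\text{ :- }e_k$, for all indices in range. Then $g_a$ and $e_b$ both hold exactly when the selected cell is among $J_a,\dots,J_b$. Each nonempty $I_{ij}=J_a\cup\dots\cup J_b$ now needs only the rule $w_j\text{ :- }v_i,g_a,e_b$ in place of (3). The program remains acyclic and positive, and has $O(mn)$ rules.

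## 4. Specifying Credal Sets With Probabilistic Facts

We now eliminate annotated disjunctions, at the price of using negation.

### 4.1. Credal Sets

A *chain* for atoms $a_1,\dots,a_h$ consists of an ordinary fact $s_1$, probabilistic facts $s_2,\dots,s_h$, and the rules

$$a_k\text{ :- }s_k,\ \mathsf{not}\ s_{k+1},\ \dots,\ \mathsf{not}\ s_h. \qquad [k=1,\dots,h]$$

This is the usual encoding of a precise annotated disjunction (see [6] and [10, Section 4.2]). The next lemma lets it handle the vacuous case too.

**Lemma 2** *Exactly one atom $a_k$ of a chain holds under each composite choice. As the probabilities of $s_2,\dots,s_h$ range over $[0,1]$, the distribution of $k$ ranges over all distributions on $\{1,\dots,h\}$.*

**Proof** The atom that holds is $a_k$ for the largest $k$ such that $s_k$ is true. We obtain a given distribution $\alpha$ by induction on $h$, the case $h=1$ being trivial. Give $s_h$ probability $\alpha_h$. If $\alpha_h=1$, we are done. Otherwise, choose the remaining probabilities so that the shorter chain yields $(\alpha_1,\dots,\alpha_{h-1})/(1-\alpha_h)$. That chain decides the outcome exactly when $s_h$ is false, which is an independent event of probability $1-\alpha_h$. ■

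**Theorem 3** *Every finitely generated credal set on a finite sample space is specified by an acyclic program whose only annotated rules are vacuous and precise probabilistic facts.*

**Proof** Replace (1) by a chain with vacuous facts. Replace (2) by a chain on separate, precise facts that yields $(|J_1|,\dots,|J_r|)$. The program is still acyclic, the selected indices $i$ and $k$ are independent, and by Lemma 2 the distribution $q$ of $i$ is arbitrary. So Equation (4) again gives exactly $K$. ■

### 4.2. Programs and Credal Networks

To recover [10, Theorem 3], we substitute the program just obtained for each annotated rule. Call $\theta'$ *equivalent* to $\theta$ if some map $\lambda'\mapsto\lambda$ between their composite choices has two properties:

- it carries $\mathcal M(\theta')$ onto $\mathcal M(\theta)$;
- the stable models of $\theta'(\lambda')$, restricted to the atoms of $\theta$, are exactly those of $\theta(\lambda)$.

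Equivalent programs assign the same lower probability to every event about the atoms of $\theta$.

As $\theta$ may have cycles and disjunctions, we use the splitting theorem [9]. Suppose that all atoms of an ordinary program $P_1$ lie in a set $U$, and that no head atom of an ordinary program $P_2$ does. The theorem states that the stable models of $P_1\cup P_2$ are the unions $M\cup S$, where $M$ is a stable model of $P_1$ and $S$ is a stable model of $P_2$ simplified by $M$. Simplifying means evaluating the literals over $U$ in $M$, dropping rules with a false literal, and erasing true literals.

**Theorem 4** *Every consistent finite ground program with interval-valued annotated rules has an equivalent program whose only annotated rules are interval-valued probabilistic facts. The conversion preserves the properties of being acyclic and of being nondisjunctive.*

**Proof** The admissible weights of an annotated rule $\rho$ form a nonempty bounded polyhedron, hence a finitely generated credal set $K_\rho$. Let $\sigma_\rho$ specify $K_\rho$ as in Theorem 3, using fresh atoms and outputs $w_{\rho j}$. If $\rho$ has head atoms $A_j$ and body $B$, replace it by $\sigma_\rho$ and the rules $A_j\text{ :- }w_{\rho j},B$. Call the result $\theta'$.

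Given $\lambda'$, let $\lambda$ select in each $\rho$ the atom $A_j$ for which $w_{\rho j}$ holds. The programs $\sigma_\rho$ share no atoms, so these selections are independent and their distributions vary freely over the sets $K_\rho$. Thus $\mathcal M(\theta')$ is carried onto $\mathcal M(\theta)$.

Now split $\theta'(\lambda')$ with $U$ the set of fresh atoms. The part coming from the $\sigma_\rho$ has a unique stable model, and simplifying the other rules by it leaves exactly $\theta(\lambda)$. This proves equivalence. Finally, the conversion adds no ordinary disjunction, no edge between old atoms, and no edge from an old atom to a fresh one. ■

The proof uses only that each $K_\rho$ is finitely generated. It therefore applies to a separately specified credal network [4] with finitely many finite-valued variables and finitely generated local credal sets. For each variable and each configuration of its parents, write a rule whose head lists the values of the variable, whose body is the configuration, and whose admissible weights are the local credal set.

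This program is acyclic. It produces a joint configuration exactly when, for every variable, the rule matching its parents selects its value. The probability of that event is the product of the corresponding weights. The converted program thus yields precisely the joint distributions obtained by picking one member of each local credal set, and their convex hull is the strong extension of the network.

## 5. Conclusion

Every finitely generated credal set on a finite space is specified by a table with a vacuous choice of row and a precise choice of column. This gives a one-step proof of the representation theorem of Mauá and Cozman, and a single lemma extends it to probabilistic facts. Like theirs, our constructions list the generators, which may be exponentially many for a credal set given by inequalities. We have not studied when that enumeration can be avoided.
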